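# Exact Class Re-weighing for Metric Optimization of Black-Box Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box classifier with $m$ classes can be adapted to a new task by multiplying its predicted probabilities by class weights. Exhaustive search for the best weights is exponential in $m$, and the guarantees of faster methods require nearly correct probabilities. We ask which metrics can be optimized exactly and efficiently for *every* black box. For worst-class recall, we show that the problem is polynomial-time equivalent to solving mean-payoff games, so recent algorithms for these games solve it in polynomial time. For symmetric monotone metrics of the class recalls, we identify a parameter that decides tractability: the problem is polynomial when the parameter is bounded, and W[1]-hard when it tends to infinity. We also determine how many evaluations the worst-class problem needs when each evaluation reports a worst class. With $N+1$ possible values per weight, the answer is $\Theta(mN)$ for $N\le m$ and $\Theta(m^2\log N)$ for $N\ge m^{1+\Omega(1)}$.

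## 1 Introduction

Suppose that a clinic licenses a diagnostic model which it can query but cannot retrain. On the clinic's own patients, the model often misses a few of the conditions. The cheapest repair is to multiply the predicted probability of each class by a weight, and to tune the weights on labeled cases.

Devic et al. (2025) observe that tuning $m$ weights to precision $\epsilon$ by exhaustive search takes about $\epsilon^{-m}$ evaluations of the metric. Their method, CWPlugin, runs one search per class instead. It uses $O(m/\epsilon)$ evaluations, or $O(m\log(1/\epsilon))$ under a quasi-concavity assumption. Its consistency guarantee covers linear diagonal metrics and assumes that the model outputs the true conditional label distribution. A model in need of adaptation rarely does so. Exhaustive search requires no such assumption, which raises a question:

> *For which metrics can the result of exhaustive search be obtained efficiently, **whatever the black box predicts**? Can it be obtained within the evaluation budgets of a coordinate-wise search?*

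**Contributions.** We begin with *bottleneck* metrics, such as the recall of the worst class. In Section 3.1 we give a coordinate-wise search that matches exhaustive search within the first budget above, and a bisection method that uses $O(m^2\log(1/\epsilon))$ evaluations.

In Section 3.2 we prove matching lower bounds. In particular, the second budget cannot be met, even if every evaluation reveals the whole confusion matrix.

In Section 3.3 we remove the grid. Finding the best real weights is polynomial-time equivalent to solving mean-payoff games.

In Section 4 we classify the symmetric monotone metrics of the class recalls. Informally, the tractable ones are those that treat all but a bounded number of classes as a bottleneck.

### 1.1 Related Work

Lachiche and Flach (2003) tune class weights by hill-climbing. The closest work is that of Bourke et al. (2008), who prove that minimizing misclassification cost over class weights is NP-hard and give an exact polynomial algorithm for constant $m$. Our algorithms allow $m$ to grow, and our hardness result covers a broad family of metrics.

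Narasimhan et al. (2022) and Wei et al. (2023) treat worst-class objectives by combining several re-weighings. Their bounds contain the error of the predicted probabilities as an additive term, so they do not guarantee to match the best re-weighing of an inaccurate model.

In logarithmic coordinates, a re-weighed classifier is a tropical hyperplane. Gärtner and Jaggi (2008) study perfect separation by such hyperplanes. Mean-payoff games are known to be equivalent to tropical linear inequalities (Möhring et al., 2004; Bezem et al., 2008; Akian et al., 2012) and to tropical regression (Akian et al., 2021). Our equivalence concerns counts of correctly classified examples.

Several of our tools have earlier sources. The line search follows the lifting idea used for energy games (Brim et al., 2011). The bisection queries a tropical median in the sense of Comăneci and Joswig (2022), much as Chen et al. (2024) query balanced points to find fixed points of contractions. One adversary adapts the density restoration of Göös et al. (2016). Göke et al. (2019) prove W[1]-hardness for the related problem of deleting few difference constraints.

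## 2 Preliminaries

Let $b:\mathcal X\to\Delta([m])$ be a black-box predictor, with $m\ge2$. Let $S=\{(b(x_i),y_i)\}_{i\in[n]}$ be a sample, and call $b_{ij}=b(x_i)_j$ the *scores*. We assume nothing about how scores relate to labels. Weights $w\in\mathbb R^m_{>0}$ define the classifier
$$h_w(x)=\arg\max_k w_k\,b(x)_k,$$
with ties going to the largest index.

**Metrics and Confusion Matrices.** Let $r_k(w)=n\,\mathbf C^{h_w}_{k,k}$ be the number of examples of class $k$ that $h_w$ classifies correctly. A *bottleneck metric* has the form
$$f(w)=\min_k g_k(r_k(w)),\qquad\text{with each } g_k \text{ nondecreasing.}$$
A class attaining the minimum is a *worst class*. Examples include the worst-class recall, the smallest gain in recall over the original model, and the recall of one class subject to floors on the others.

**Grids and Evaluations.** Let $G=\{0,\dots,N\}^m$, with $N\ge1$. We identify $u\in G$ with the weights $w_k=(1+\epsilon)^{u_k}$. For a fixed range of weights, $N=\Theta(1/\epsilon)$.

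We use two measures of cost. When the sample is in hand, the cost is running time. When the data sit behind a deployed system, the cost is the number of *evaluations*. An evaluation at $u\in G$ returns $f(u)$ and one worst class, chosen arbitrarily among ties, and the algorithm has no other access to $S$. Let $Q(m,N)$ be the least number of evaluations with which a deterministic algorithm can maximize $f$ over $G$ for every sample and every bottleneck metric.

For a vector $z$, let $\operatorname{Top}(z)$ be the set of indices of its largest entries.

## 3 Re-weighing Predictions for the Worst Class

We first describe the method (Section 3.1), then show that its evaluation counts are optimal (Section 3.2), and finally turn to running time (Section 3.3). All proofs are in Appendix A.

### 3.1 The WCPlugin Re-weighing Method

One evaluation rules out an entire cone of weights.

**Lemma 1.** *If $k\in\operatorname{Top}(u-v)$, then $r_k(v)\le r_k(u)$. If $k$ is also a worst class at $u$, then $f(v)\le f(u)$.*

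The two versions of the worst-class method, WCPlugin, cover the grid with such cones in different ways.

**Algorithm 1 (line search).**

1. Set $u=0$.
2. Evaluate $u$, and let $k$ be the reported class.
3. If $u_k<N$, increase $u_k$ by one and go to step 2.
4. Return the best point evaluated.

**Algorithm 2 (bisection).**

1. Set $K=G$.
2. Choose $u\in G$ such that every class lies in $\operatorname{Top}(u-v)$ for at least $|K|/m$ points $v\in K$.
3. Evaluate $u$, and let $k$ be the reported class. Delete from $K$ every $v$ with $k\in\operatorname{Top}(u-v)$.
4. If $K\ne\emptyset$, go to step 2. Otherwise return the best point evaluated.

**Theorem 2.** *For every sample and bottleneck metric, both algorithms return a maximizer of $f$ over $G$. Algorithm 1 uses at most $mN+1$ evaluations. Algorithm 2 is well defined and uses at most $\lceil m^2\ln(N+1)\rceil$.*

**Discussion.** The score vectors assigned to class $k$ form an orthant in the $m-1$ ratios $b(x)_j/b(x)_k$. Standard VC bounds therefore apply to i.i.d. samples. With $\ell$ examples per class, the returned weights have population worst-class recall within $O(\sqrt{(m+\log(1/\delta))/\ell})$ of the best on the grid, with probability $1-\delta$. This bound does not depend on the quality of $b$.

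### 3.2 Analysis

Each version of the method is optimal in its own range of precision.

**Theorem 3.** *The following bounds hold already for worst-class recall, with one example per class and optimal value $1$.*

*(a) With $D=\min(N,m-1)$, we have $Q(m,N)\ge mD-D(D+1)/2$.*

*(b) For every integer $d$ with $2\le d\le m/4$,*
$$Q(m,N)\ \ge\ \frac{m^2}{8d}\,\ln\frac{N+1}{m^{d/(d-1)}}.$$

*(c) If an evaluation returns only the value $f(u)$, at least $N^{m-1}$ evaluations are needed.*

By (a), $Q(m,N)=\Theta(mN)$ for $N\le m$. When $N=o(m)$, even the leading constant of Algorithm 1 is optimal. For fixed $\gamma>0$, taking $d=1+\lceil2/\gamma\rceil$ in (b) gives $Q(m,N)=\Theta(m^2\log N)$ for all large $m$ and all $N\ge m^{1+\gamma}$.

These bounds exploit ties among worst classes. Richer feedback removes that ambiguity, but it saves at most logarithmic factors.

**Theorem 4.** *Let $m$ be sufficiently large and $D=\min(N,\lfloor m/16\rfloor)$. Suppose that each evaluation returns the entire confusion matrix. Any deterministic algorithm that maximizes worst-class recall over $G$ needs*
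$$\Omega\!\left(mD\,\frac{\log(m/D)}{\log m}\right)$$
*evaluations.*

In particular, Algorithm 1 remains optimal up to a constant when $N\le m^{1-\gamma}$. Table 1 summarizes the bounds.

| An evaluation returns | $N\le m$ | $N\ge m^{1+\gamma}$ |
|---|---|---|
| The value only | $\ge N^{m-1}$ | $\ge N^{m-1}$ |
| The value and a worst class | $\Theta(mN)$ | $\Theta(m^2\log N)$ |
| The confusion matrix | $\Omega(mN/\log m)$, $O(mN)$ | $\Omega(m^2/\log m)$, $O(m^2\log N)$ |

*Table 1: Evaluations needed to match exhaustive search for worst-class recall.*

### 3.3 Speeding Up WCPlugin

Algorithm 1 is slow on very fine grids, and Algorithm 2 stores an exponentially large set. When the sample is in hand, one would like the best weights in all of $\mathbb R^m_{>0}$, in time polynomial in the bit length of the scores. The underlying decision problem is the following.

> **Quota.** Given a sample with rational scores and integers $q_1,\dots,q_m\ge0$, is there $w\in\mathbb R^m_{>0}$ with $r_k(w)\ge q_k$ for all $k$?

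In a *mean-payoff game*, two players move a token forever on a directed graph whose integer edge weights are written in binary. Solving the game means deciding whether a given player can force a nonnegative long-run average weight.

**Theorem 5.** *Quota is polynomial-time equivalent to solving mean-payoff games. The equivalence holds already for deciding, with two examples per class, whether the optimal worst-class recall is $0$ or at least $1/2$.*

The complexity of these games was open for decades. Recent preprints give a quasi-polynomial algorithm (OpenAI, 2026) and polynomial ones. We use Theorem 1 of Lu et al. (2026), which states that mean-payoff games with a fixed number of random vertices can be solved exactly in polynomially many operations on numbers of polynomial bit length. Our games have no random vertices; see also arXiv:2612.09645 for this case.

**Corollary 6.** *Let $f$ be a bottleneck metric whose functions $g_k$ are given as tables. Rational weights maximizing $f$ over $\mathbb R^m_{>0}$ can be computed in polynomial time with an oracle for mean-payoff games. By the theorem just quoted, they can be computed in polynomial time.*

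The usual convex relaxation is harder than the problem it relaxes. Finding the best randomized *mixture* of re-weighings for worst-class recall is NP-hard (Appendix A.3).

## 4 Beyond Bottleneck Metrics

We now consider samples with $\ell$ examples per class, so that $n=m\ell$. Let $f:\{0,\dots,\ell\}^m\to\mathbb Q$ be symmetric and nondecreasing, and write $f(w)=f(r_1(w),\dots,r_m(w))$.

Call a vector $a$ *critical* if lowering any positive entry by one strictly lowers $f$. Let $s(a)$ be $m$ minus the largest number of equal entries of $a$. The *spread* $s(f)$ is the maximum of $s(a)$ over critical vectors.

The worst-class recall has spread $0$. For $j\le m/2$, both the $j$-th lowest recall and the mean of the $j$ lowest recalls have spread $j-1$. Accuracy and the geometric mean of the recalls have spread at least $\lfloor m/2\rfloor$ when $\ell\ge2$.

**Theorem 7.** *(a) Given $s\ge s(f)$, optimal weights can be found with $n^{O(s+1)}$ computations of $f$ and calls to Quota, plus polynomial work per call.*

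*(b) There is an absolute constant $C$ with the following property. Suppose we are given a graph on $\nu$ vertices, an integer $2\le\kappa\le\nu$, and a critical vector $a$ with $m\ge\nu^C$ and $s(a)\ge2\kappa^2$. Then we can build, in time polynomial in $n$, a sample on which $\max_wf(w)\ge f(a)$ if and only if the graph has a clique of size $\kappa$.*

Consider a family of such metrics $(f_m)$ with $\ell\le\operatorname{poly}(m)$. Assume that $f_m$ and a critical vector attaining its spread can be computed in polynomial time. Then:

- If $s(f_m)$ is bounded, optimal weights can be found in polynomial time, by (a) and Section 3.3.
- If $s(f_m)\to\infty$ at any computable rate, no polynomial algorithm exists unless FPT = W[1]. Indeed, (b) applies with $m=\max(\nu^C,m_0(\kappa))$ for a computable function $m_0$.
- If $s(f_m)\ge m^{\Omega(1)}$, the problem is NP-hard, since $m_0$ can then be taken to be a polynomial.

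## 5 Limitations and Conclusions

Our evaluation lower bounds are for deterministic algorithms. For $m<N<m^{1+o(1)}$, they determine $Q(m,N)$ only within a factor of $\log m$. The hard sample in Theorem 4 is exponentially large and its optimal value is exponentially small, so that theorem says nothing about constant additive error.

Theorem 7 does not cover metrics that use off-diagonal entries, such as the macro F-measure. The polynomial-time conclusions rely on a recent preprint on mean-payoff games, while Theorems 2–5 and 7 do not. We report no experiments.

Linear metrics are the easiest case when the predicted probabilities are correct. For an arbitrary black box, accuracy is intractable, whereas the recall of the worst class can be optimized exactly.

## References

- M. Akian, S. Gaubert, A. Guterman (2012). Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.*
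- M. Akian, S. Gaubert, Y. Qi, O. Saadi (2021). Tropical linear regression and mean payoff games. arXiv:2106.01930.
- M. Bezem, R. Nieuwenhuis, E. Rodríguez-Carbonell (2008). The max-atom problem and its relevance. *LPAR*.
- C. Bourke, K. Deng, S. Scott, R. Schapire, N. V. Vinodchandran (2008). On reoptimizing multi-class classifiers. *Machine Learning*.
- L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, J.-F. Raskin (2011). Faster algorithms for mean-payoff games. *Formal Methods in System Design*.
- X. Chen, Y. Li, M. Yannakakis (2024). Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911.
- A. Comăneci, M. Joswig (2022). Tropical medians by transportation. arXiv:2205.00036.
- S. Devic, N. Choudhary, A. Srinivasan, S. Genc, B. Kveton, G. Hiranandani (2025). An efficient plugin method for metric optimization of black-box models. arXiv:2503.02119.
- *Explicit strongly polynomial bounds for mean-payoff and parity games* (2026). arXiv:2612.09645.
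- B. Gärtner, M. Jaggi (2008). Tropical support vector machines. Technical report.
- A. Göke, L. M. Mendoza Cadena, M. Mnich (2019). Resolving infeasibility of linear systems: a parameterized approach. *IPEC*.
- M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman (2016). Rectangles are nonnegative juntas. *SIAM J. Comput.*
- M. Grötschel, L. Lovász, A. Schrijver (1981). The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*.
- N. Lachiche, P. Flach (2003). Improving accuracy and cost of two-class and multi-class probabilistic classifiers using ROC curves. *ICML*.
- T. Lu, H. Xiao, Q. Fang (2026). A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463.
- R. Möhring, M. Skutella, F. Stork (2004). Scheduling with AND/OR precedence constraints. *SIAM J. Comput.*
- H. Narasimhan et al. (2022). Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.
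- OpenAI (2026). Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math.
- J. Wei et al. (2023). Distributionally robust post-hoc classifiers under prior shifts. *ICLR*.

## A Proofs

### A.1 Guarantees for WCPlugin

**Proof of Lemma 1.** Passing from $v$ to $u$ multiplies $w_k$ by at least as large a factor as any other weight. Every inequality $w_kb_{ik}\ge w_jb_{ij}$, weak or strict, is therefore preserved, and $r_k(v)\le r_k(u)$. If $k$ is a worst class at $u$, then $f(v)\le g_k(r_k(v))\le g_k(r_k(u))=f(u)$. ∎

**Proof of Theorem 2.** Algorithm 1 makes at most $mN$ increments, so it stops after at most $mN+1$ evaluations. Let $v$ be a maximizer, and suppose that every evaluated point has a smaller value.

Initially $u\le v$. If $u\le v$ and the reported class has $u_k=v_k$, then $k\in\operatorname{Top}(u-v)$, and Lemma 1 gives the contradiction $f(v)\le f(u)$. Hence $u_k<v_k\le N$. The algorithm therefore continues, with $u\le v$ preserved. It never stops, which is impossible.

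For Algorithm 2, we first show that step 2 can be carried out. Define on $\mathbb Z^m$
$$\Phi(u)=\frac1{|K|}\sum_{v\in K}\max_j(u_j-v_j)-\frac1m\sum_ju_j .$$
This function is at least $-N$, takes values in $\frac1{m|K|}\mathbb Z$, and is unchanged by adding a constant vector. So it has a minimizer $u$ with $\min_ju_j=0$.

Let $p_k$ be the fraction of $v\in K$ with $k\in\operatorname{Top}(u-v)$. By integrality,
$$0\le\Phi(u+e_k)-\Phi(u)=p_k-1/m .$$
In particular, for each $k$ there is $v\in K$ with $u_k-v_k\ge u_j-v_j$ for all $j$. Choosing $j$ with $u_j=0$ gives $u_k\le N$. Thus $u\in G$, as required.

After $T\ge1$ evaluations, $|K|\le(N+1)^m(1-1/m)^T<(N+1)^me^{-T/m}$, which gives the stated count. By Lemma 1, every deleted point is no better than some evaluated point. ∎

### A.2 Lower Bounds on Evaluations

We treat the output of an algorithm as one more query. Suppose an adversary can answer any $T$ queries with value $0$, consistently with a sample whose optimum on $G$ is positive. Then at least $T$ evaluations are needed.

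**Proof of Theorem 3.** For $v\in G$, let $S_v$ have one example per class. To form the example of class $k$, take the scores $((1+\epsilon)^{-v_j})_j$, multiply the $k$-th by $1+\epsilon/2$, and normalize. At $u\in G$, this example is classified correctly if and only if $k\in\operatorname{Top}(u-v)$. Hence $f(v)=1$, and the answer $(0,k)$ is consistent with $S_v$ exactly when $k\notin\operatorname{Top}(u-v)$.

*(a)* Initially all classes are active. Phase $i=1,\dots,D$ has $m-i+1$ active classes and lasts $m-i$ queries. On a query $u$, the adversary reports an active class with the smallest $u_k$. At the end of the phase, some active class $\pi(i)$ has not been reported during that phase. The adversary retires it and sets $v_{\pi(i)}=i-1$. Classes that are never retired get $v_k=D$.

A class $k$ reported at $u$ in phase $i$ has $u_k\le u_{\pi(i)}$ and $v_k>v_{\pi(i)}$. So $k\notin\operatorname{Top}(u-v)$, and all $\sum_{i\le D}(m-i)$ answers are consistent with $S_v$.

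*(b)* Assume that the logarithm is positive. The adversary keeps a set $J\subseteq[m]$ and a nonempty set $K\subseteq G$ of consistent vectors, such that each $v\in K$ is determined by its coordinates in $J$. Initially $J=[m]$ and $K=G$. The adversary resigns as soon as $|J|\le m/2$.

On a query $u$, let $X=|J\cap\operatorname{Top}(u-v)|$ for a uniformly random $v\in K$. There are two cases.

- *Merge.* Suppose $\mathbb EX\ge d$. Since $\binom xd\ge x-d+1$ for integers $x\ge0$, we have $\mathbb E\binom Xd\ge1$. So some $d$-set $I\subseteq J$ lies in $\operatorname{Top}(u-v)$ for at least an $m^{-d}$ fraction of $K$. Keep only these vectors. They satisfy $v_i-v_j=u_i-u_j$ for $i,j\in I$, so we may remove all but one member of $I$ from $J$. Then process the same query again.

- *Answer.* Suppose $\mathbb EX<d$. Some $k\in J$ lies in $\operatorname{Top}(u-v)$ for less than a $2d/m\le1/2$ fraction of $K$. Answer $(0,k)$ and delete those vectors. At least a fraction $1-2d/m\ge e^{-4d/m}$ remains.

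Suppose the adversary resigns after $T$ answers, and let $\Delta=m-|J|\ge m/2$. There were $\Delta/(d-1)$ merges, so
$$(N+1)^m\,m^{-d\Delta/(d-1)}\,e^{-4dT/m}\ \le\ |K|\ \le\ (N+1)^{m-\Delta}.$$
Taking logarithms gives the stated bound on $T$.

*(c)* On $S_v$, the value at $u$ is $0$ unless $u-v$ is constant. There are $(N+1)^m-N^m>N^{m-1}$ vectors $v$ with smallest entry $0$, and each answer $0$ excludes only one of them. ∎

**Proof of Theorem 4.** We first construct samples whose confusion matrices reveal only certain membership bits, and then give an adversary for those bits.

*Step 1: the samples.* A query $u$ sorts the classes in increasing lexicographic order of $(u_j,j)$. Call the initial segments of this order *prefixes*, and let $P_k$ be the prefix ending at $k$. An example with scores uniform on a set $A$ is assigned to the last member of $A$.

A *rule* specifies, for each class $k$, a nonempty upward-closed family $\mathcal U_k$ of subsets of $[m]$, each containing $k$. Put
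$$\phi_k(A)=(2m)^{|A|}\,\mathbf 1[A\in\mathcal U_k],\qquad \mu_k(A)=\sum_{B\subseteq A}(-1)^{|B|}\phi_k(A\setminus B).$$
If $A\notin\mathcal U_k$, every term of the sum vanishes. Otherwise,
$$\mu_k(A)\ge(2m)^{|A|}\Big(2-\big(1+\tfrac1{2m}\big)^m\Big)>0.$$
The sample of the rule contains $\mu_k(A)$ examples with label $k$ and scores uniform on $A$.

By Möbius inversion, the number of class-$k$ examples assigned into a prefix $P$ is $\sum_{A\subseteq P}\mu_k(A)=\phi_k(P)$. Every class has $(2m)^m$ examples. So the confusion matrix at $u$ depends only on which prefixes belong to which families. Moreover, $r_k(u)>0$ if and only if $P_k\in\mathcal U_k$.

*Step 2: the adversary.* Set
$$\beta=\frac m{2D}\ge8,\qquad t=\Big\lceil2+\frac{4\ln m}{\ln\beta}\Big\rceil,\qquad\tau=\Big\lfloor\frac m{4t}\Big\rfloor .$$
For large $m$, the product $\tau D$ has the order claimed in the theorem.

The adversary keeps a list $\mathcal Z$ of $t$-sets and a sequence of retired classes $\pi(1),\pi(2),\dots$. Write $R_j=\{\pi(1),\dots,\pi(j)\}$. The current rule puts a set $P\ni k$ in $\mathcal U_k$ if either

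- $P$ contains a member of $\mathcal Z$, or
- $k=\pi(j)$ and $R_j\subseteq P$ for some $j$.

Phase $i=1,\dots,D$ lasts $\tau$ queries. For each query, the adversary appends to $\mathcal Z$ the set of the first $t$ classes outside $R_{i-1}$. It then answers according to the current rule.

At the end of the phase, it picks $\pi(i)$ outside $R_{i-1}$ and outside all sets appended in this phase. There are at least $m-D-\tau t\ge m/2$ choices, and it takes one that minimizes
$$\Psi_i=\sum_{Z\in\mathcal Z}\beta^{|Z\cap R_i|}.$$
After the last phase, it also adds every superset of $R_D\cup\{k\}$ to $\mathcal U_k$, for each $k$. This gives the final rule.

A uniformly random choice of $\pi(i)$ multiplies each older term by at most $1+2t\beta/m=1+t/D$ in expectation. Hence $\Psi_i\le(1+t/D)\Psi_{i-1}+\tau$, with $\Psi_0=0$. It follows that
$$\Psi_D\le\tau De^t<m^2e^t\le\beta^{t/2-1}\beta^{t/2}=\beta^{t-1}.$$
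So every member of $\mathcal Z$ contains at least two classes outside $R_D$.

*Step 3: consistency.* Take a query in phase $i$, its appended set $Z$, and one of its prefixes $P$. If $P\supseteq Z$, then $P$ belongs to $\mathcal U_k$ for all $k\in P$, both at the time of the query and afterwards.

Otherwise $P\setminus R_{i-1}$ is a proper subset of $Z$. Then $P$ contains no set appended later, because such a set has $t$ classes outside $R_{i-1}$. Also $\pi(i)\notin P$, so $P$ contains no $R_j$ with $j\ge i$. Thus the memberships of $P$ never change, and every answer agrees with the final rule.

*Step 4: the values.* For the same query, let $k$ be the first class outside $R_{i-1}$. The prefix $P_k\subseteq R_{i-1}\cup\{k\}$ contains no member of $\mathcal Z$, by Step 2. It omits $\pi(i)$, and $k\notin R_{i-1}$. Hence $P_k\notin\mathcal U_k$, and the value is $0$.

Finally, let $v_{\pi(j)}=j-1$ for $j\le D$, and $v_k=D$ elsewhere. Then $v\in G$, and at $v$ every class has $P_k\in\mathcal U_k$. So $f(v)>0$. ∎

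### A.3 Equivalence with Mean-Payoff Games

A *block* owned by class $k$ is a set of inequalities $z_k\ge z_j+c$, where $j\ne k$ and $c$ is an integer written in binary. We keep only the strongest inequality for each $j$, and view it as an arc $k\to j$ of weight $c$. A collection of blocks has an integer solution if and only if no simple cycle has positive weight.

**Lemma 8.** *In polynomial time, one can convert (a) a list of blocks into a list of examples, and (b) a list of examples with $b_{iy_i}>0$ into a list of blocks. Labels correspond to owners. In both cases, a set of examples can be classified correctly by a common $w$ if and only if the corresponding blocks have a common integer solution.*

**Proof.** (a) Let $W\ge1$ be an integer exceeding every $|c|$. Put $\delta=1/(4mW^2)$ and $\rho(c)=1+\delta(c-\frac1{2m})$. Since $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$,
$$c-1/m<\delta^{-1}\ln\rho(c)<c .$$
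Give the example of a block scores proportional to $1$ at its owner $k$, to $\rho(c)$ at $j$ for each inequality $z_k\ge z_j+c$, and to $0$ elsewhere.

If $z$ solves some blocks, then $w_j=e^{\delta z_j}$ classifies their examples correctly. Conversely, suppose $w$ classifies them correctly. Then $\zeta=\delta^{-1}\ln w$ satisfies $\zeta_k-\zeta_j>c-1/m$ on every arc. Summing around a simple cycle shows that its integer weight is less than $1$, and hence at most $0$.

(b) For an example $i$ with label $k$, let $\rho_{ij}=b_{ij}/b_{ik}$ for each $j\ne k$ with $b_{ij}>0$. The example is classified correctly exactly when $w_k/w_j\ge\rho_{ij}$ for all these $j$, with strict inequality if $j>k$.

Let $M$ bound the denominators of all the ratios, and put $\Lambda=2mM^m$. In polynomial time we can compute integers $c_{ij}$ with
$$\Lambda\ln\rho_{ij}<c_{ij}\le\Lambda\ln\rho_{ij}+2 .$$
The block of example $i$ consists of the inequalities $z_k\ge z_j+c_{ij}$.

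If $z$ solves some blocks, then $w_j=e^{z_j/\Lambda}$ classifies their examples correctly, without ties. Conversely, suppose $w$ classifies them correctly. Every simple cycle has an arc $k\to j$ with $j>k$, so the product of its ratios is less than $1$. This product has denominator at most $M^m$, so its logarithm is at most $-M^{-m}$. The weight of the cycle is therefore at most $-2m+2m=0$. ∎

**Proof of Theorem 5.** An *atom* is an inequality $z\ge\min(z',z'')+c$, with $c$ an integer in binary. Deciding whether a system of atoms has an integer solution is polynomial-time equivalent to solving mean-payoff games (Bezem et al., 2008, building on Möhring et al., 2004). They state this with $\max$, and negating the variables gives our form.

*From atoms to Quota.* Create a class for every variable. For every atom $\alpha$ of the form $z\ge\min(z',z'')+c$, create a further class with a new variable $z_\alpha$. It owns the two blocks $\{z_\alpha\ge z'\}$ and $\{z_\alpha\ge z''\}$. The class of an original variable $z$ owns two copies of one block, which contains $z\ge z_\alpha+c$ for every atom $\alpha$ with left side $z$.

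The atoms are solvable exactly when some integer vector satisfies at least one block of each class. By Lemma 8(a), this is a Quota instance with two examples per class and all $q_k=1$.

*From Quota to atoms.* Discard the examples with $b_{iy_i}=0$, which are never classified correctly. If fewer than $q_k$ examples of some class $k$ remain, the answer is no.

Otherwise apply Lemma 8(b). For each example $i$, introduce a variable $\sigma_i$ with the constraints $\sigma_i\ge z_j+c_{ij}$. The quotas are attainable exactly when these constraints have a solution in which, whenever $q_k\ge1$, the variable $z_k$ is at least the $q_k$-th smallest of $(\sigma_i)_{y_i=k}$.

A sorting network computes this order statistic with polynomially many binary $\min$ and $\max$ gates. Introduce a variable for each gate, and require it to be at least the minimum or maximum of its inputs. This takes one or two atoms per gate. By monotonicity, the output variable is at least the order statistic in every solution, and equality is possible. Requiring $z_k$ to be at least this output completes the reduction. ∎

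**Proof of Corollary 6.** The optimum is one of the polynomially many table entries. For each entry $\lambda$, the condition $f(w)\ge\lambda$ is a Quota instance. Take the largest feasible $\lambda$.

Keep its quotas fixed and pass once through the examples, deleting each one whose removal leaves a yes-instance. Weights that meet the quotas on the remaining sample must classify all of it correctly, since a misclassified example could have been deleted. By the proof of Lemma 8(b), this can be done without ties. After scaling, the linear system
$$w\ge1,\qquad w_{y_i}b_{iy_i}\ge w_jb_{ij}+1\quad(i\text{ remaining},\ j\ne y_i)$$
is therefore feasible. Linear programming finds a rational solution, and any solution is optimal. ∎

**Mixtures.** Given a graph on $[m]$, let class $k$ own the single block $\{z_k\ge z_j+1: j\text{ adjacent to }k\}$. A set of these blocks is solvable exactly when its owners form an independent set. By Lemma 8(a), the best worst-class recall of a mixture is the reciprocal of the fractional chromatic number, which is NP-hard to compute (Grötschel et al., 1981).

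### A.4 Classification of Symmetric Metrics

**Proof of Theorem 7(a).** At most $(\ell+1)(m(\ell+1))^s\le(2n)^{s+1}$ vectors $a$ have $s(a)\le s$. Test each as a vector of quotas, and choose a feasible one with the largest $f(a)$. Recover weights as in Corollary 6.

To see that these weights are optimal, start from the count vector of any optimal weights. Lower its entries for as long as the value of $f$ is unchanged. The result is a feasible critical vector with the optimal value, so it was among those tested. ∎

**Proof of Theorem 7(b).** We may assume that the graph has an edge. An example whose whole score is on its label is always classified correctly. One whose whole score is on another class never is.

A class *with levels $(\mathrm{lo},\mathrm{hi})$* owns one block. It has $\mathrm{lo}$ examples that are always correct, $\ell-\mathrm{hi}$ that are never correct, and $\mathrm{hi}-\mathrm{lo}$ copies of the example of its block from Lemma 8(a). Call the class *high* if these copies are classified correctly, and *low* otherwise. A set of classes can be high simultaneously exactly when their blocks have a common solution.

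Each construction below uses some of the entries of $a$. Every unused entry gets a class whose count is constantly equal to that entry. We arrange that, for every $w$, the vector $r(w)$ is at most some permutation $a'$ of $a$. Since $a$ is critical, $f(w)\ge f(a)$ then holds if and only if $r(w)=a'$.

*Case 1: $s(a)>m/2$.* Sort $a$, and pair position $i$ with position $i+\lceil m/2\rceil$. No value occurs $m/2$ times or more, so this gives $\lfloor m/2\rfloor$ disjoint pairs of unequal entries.

Convert the clique instance into an equisatisfiable formula with three literals per clause. For $C$ large enough, each literal occurrence $o$ can be given its own pair. Create two classes $T_o,F_o$ whose levels are the entries of that pair. Add arcs of weight $1$:

- in both directions between $T_o$ and $F_o$;
- in both directions between $T_o$ and $T_{o'}$, whenever $o$ and $o'$ are complementary;
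- around a directed triangle on the three classes $F_o$ of each clause.

At most one class per pair is high, so $r(w)$ is at most a permutation of $a$. Equality means that every pair has a high class. In that event no complementary classes $T_o,T_{o'}$ are both high. Each clause also has a low $F_o$, and hence a high $T_o$. So the formula is satisfiable.

Conversely, given a satisfying assignment, select $T_o$ for the true occurrences and $F_o$ for the false ones. The selected classes contain no directed cycle, so they can all be high.

In the remaining cases, some value $\bar a$ occurs at least $m/2$ times. At least $\kappa^2$ entries then lie on one side of it.

*Case 2: at least $\kappa^2$ entries exceed $\bar a$.* Form $\kappa$ groups. Group $g$ uses one entry $a_g>\bar a$ and $\nu-1$ entries equal to $\bar a$. It has a class $(g,x)$ with levels $(\bar a,a_g)$ for each vertex $x$. Join distinct classes $(g,x)$ and $(g',x')$ by arcs of weight $1$ in both directions, unless $g\ne g'$ and $xx'$ is an edge.

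At most one class per group is high, so $r(w)$ is at most a permutation of $a$. Every group can have a high class exactly when the graph has a clique of size $\kappa$.

*Case 3: at least $\kappa^2$ entries are below $\bar a$.* Number the vertices $1,\dots,\nu$. Consider integer variables $X_0,\dots,X_\kappa$ subject to
$$X_g-X_0\in\{2^x:x\in[\nu]\}\qquad(1\le g\le\kappa),$$
$$X_g-X_{g'}\in\{2^x-2^{x'}:xx'\text{ is an edge}\}\qquad(1\le g<g'\le\kappa).$$
A nonzero difference $2^x-2^{x'}$ determines $x$ and $x'$. So these constraints, of which there are at most $\kappa^2$, are solvable exactly when the clique exists.

Give each $X_g$ a class with levels $(0,\bar a)$. Each constraint has the form $X-Y\in\{d_1<\dots<d_L\}$, with $L\ge2$. For it we use one entry $\mathrm{lo}<\bar a$ and $L-1$ entries equal to $\bar a$, and create classes $p_1,\dots,p_L$ with levels $(\mathrm{lo},\bar a)$. In total this takes $O(\nu^4)\le m/2$ classes.

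Put $M=d_L-d_1+1$, and add each inequality below to the block of the variable on its left:
$$
\begin{aligned}
&p_1\ge p_L+1, && p_1\ge Y+M,\\
&p_j\ge p_{j-1}, && p_j\ge X-d_{j-1} &&(2\le j\le L),\\
&Y\ge p_L, && Y\ge X-d_L,\\
&X\ge Y+d_1, && X\ge p_j-M+d_{j+1} &&(1\le j<L).
\end{aligned}
$$
The classes $p_1,\dots,p_L$ form a positive cycle, so at least one of them is low. Hence $r(w)$ is at most a permutation of $a$. Equality means that all the $X_g$ are high and that each constraint has exactly one low class.

Suppose this happens, and take a common solution of the blocks of the high classes. Fix a constraint, and let $p_i$ be its low class.

- If $i>1$, then $p_{i-1}\ge p_1\ge Y+M$, so $X\ge Y+d_i$. For $i=1$, this inequality is imposed directly.
- If $i<L$, then $Y\ge p_L\ge p_{i+1}\ge X-d_i$. For $i=L$, the inequality $Y\ge X-d_i$ is imposed directly.

Thus $X-Y=d_i$. Every constraint holds, so the clique exists.

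Conversely, take a solution of the constraints. For a constraint with $X-Y=d_i$, set $p_j=Y+M$ for $j<i$ and $p_j=Y$ for $j\ge i$. The $d_j$ are increasing and differ by less than $M$, so every displayed inequality outside the block of $p_i$ holds. By Lemma 8(a), some weights make all the other classes high, and these weights attain $f(a)$. ∎
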